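# Marshall–Olkin inequalities for structured distributions: a sharp tractability threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a unimodal or monotone distribution with known mode, mean and covariance. Van Parys, Goulart and Morari showed that the largest probability of exceeding *at least one* of several linear thresholds is the value of a small semidefinite program (SDP). We determine how far this extends to exceeding *all* of them. Under their Slater condition, an exact formula of Marshall–Olkin type holds for all $\alpha$-unimodal and all $2$-monotone distributions. For $\gamma$-monotone distributions with $\gamma\ge3$, it holds as long as the offset between mean and mode does not exceed an explicit constant. That constant is sharp: once larger offsets are admitted, exact SDP representations in $\mathbb R^n$ can require size $2^{\Omega(n^{2/13})}$. Exact evaluation is NP-hard for $\gamma\ge3$. For a fixed beta generator with rational parameters, the hardness starts at the same constant. We also find the thresholds for worst-of options and for the probability of a polyhedron containing the mode.

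***Keywords***— optimal inequalities, Choquet representation, joint tail probabilities, extension complexity

## 1 Introduction

Many risks materialise only when several things go wrong together. A redundant system fails when all of its components are overloaded, and a worst-of option pays only when every underlying asset ends above the strike. Such losses have the form

$$L(x)=\ell(\rho(x)),\qquad \rho(x):=\min_{i\in\mathcal I}a_i^\top x,$$

with $\mathcal I$ finite and $\ell:\mathbb R\to\mathbb R_+$ non-decreasing.

When only the mean and covariance of a random vector $\xi$ are known, Marshall and Olkin [11] give the largest probability of a closed convex set. It equals $1/(1+d^2)$, where $d$ is the Mahalanobis distance from the mean to the set; see also [2, 7]. As with other Chebyshev bounds, the extremal distributions have atoms, and one would like to exclude them through structural information.

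Building on [14, 16, 18], Van Parys, Goulart and Morari [17] do this for losses that depend on a *maximum* of linear forms. They work with a *Choquet star simplex* $\mathcal P_s$. This is the set of laws of $\lambda X$, where $X$ is an arbitrary random vector and $\lambda\ge0$ is independent of $X$ with a prescribed law $T$, the *generator*. For unimodal and monotone distributions, their probability and expectation bounds are small SDPs. We ask the same question for a minimum, and study

$$B(\mu,S):=\sup\left\{\mathbb E_{\mathbb P}\,\ell(\rho(\xi))\;:\;\mathbb P\in\mathcal P_s,\ \mathbb E_{\mathbb P}\,\xi=\mu,\ \mathbb E_{\mathbb P}\,\xi\xi^\top=S\right\}.\tag{P}$$

A single half-space under unimodality is treated in [6, 9, 14]. Best-case probabilities of polyhedra under mean and dispersion information are treated in [5]. The hardness results of [2] rely on support constraints or higher moments, and neither is present in (P). We know of no earlier exact solution or hardness result for (P) with several forms and unimodal or monotone structure.

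### 1.1 Three losses and the offset

We focus on three choices of $\ell$:

* **(a)** *Joint exceedance*, $\ell(t)=\mathbb 1_{t\ge1}$.
* **(b)** *Worst-of pay-off*, $\ell(t)=(t-1)^+$.
* **(c)** *Containment*, $\ell(t)=\mathbb 1_{t\ge-1}$.

In case (c), $B$ is the largest probability of a polyhedron that has the mode in its interior. Thus $1-B$ is the lower bound that accompanies the upper bounds on violation probabilities in [16, 17].

Let $m_k:=\int\lambda^k\,T(\mathrm d\lambda)\in(0,\infty)$ for $k=1,2$. The moments of $X$ are $\mu_s=\mu/m_1$ and $S_s=S/m_2$. As in [17], **we assume throughout that** $\Sigma:=S_s-\mu_s\mu_s^\top\succ0$. The *offset*

$$\vartheta:=\mu_s^\top S_s^{-1}\mu_s\in[0,1)$$

measures how far the mean lies from the mode $0$.

### 1.2 Outline of the paper

Section 2 gives conditions under which (P) has an exact formula. Section 3 proves lower bounds for general generators. Section 4 shows that the two meet for the generators $T=\mathrm{Beta}(\alpha,\gamma)$, which include the unimodal and monotone classes. Section 5 contains examples.

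Table 1 lists the critical offset $\theta^\star$ for fixed rational $\alpha>0$ and integer $\gamma\ge1$. Problem (P) is solvable in polynomial time on $\vartheta\le\theta^\star$. It is NP-hard on $\vartheta\le\theta$ for every $\theta\in(\theta^\star,1]$.

| $\theta^\star$ | (a) Joint exceedance | (b) Worst-of pay-off | (c) Containment |
|---|---|---|---|
| $\gamma=1$ (unimodal) | $1$ | $1$ | $0$ |
| $\gamma=2$ | $1$ | $4\hat t/(1+\hat t)^2$ | $0$ |
| $\gamma\ge3$ | $4\hat t/(1+\hat t)^2$ | $4\hat t/(1+\hat t)^2$ | $0$ |

Table 1: Critical offsets. The number $\hat t>1$ maximises $\varphi(t)/(t-1)^2$, with $\varphi$ defined in (1). An entry $1$ means that every instance is tractable.

### 1.3 Notation

We write $\|x\|_\Sigma^2:=x^\top\Sigma^{-1}x$. Other norms and distances are Euclidean unless marked otherwise. The set of $N\times N$ positive semidefinite matrices with unit diagonal is $\mathcal E_N$. It contains the cut polytope $\mathrm{CUT}_N:=\operatorname{conv}\{ss^\top:s\in\{\pm1\}^N\}$.

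## 2 Marshall–Olkin inequalities over a Choquet simplex

Since $\rho$ is positively homogeneous, the reduction in [17, Theorem 2.1] gives

$$B=\sup\left\{\mathbb E\,\varphi(\rho(X)):\mathbb EX=\mu_s,\ \mathbb EXX^\top=S_s\right\},\qquad \varphi(t):=\int\ell(\lambda t)\,T(\mathrm d\lambda).\tag{1}$$

We call $\varphi$ the *profile* and assume that it is finite. It is non-negative and non-decreasing. Define

$$B_{\rm MO}(\varphi):=\sup_{x\in\mathbb R^n}\frac{\varphi(\rho(x))}{1+\|x-\mu_s\|_\Sigma^2}.\tag{2}$$

### 2.1 Profiles with a concave square root

**Theorem 2.1.** *We always have $B\ge B_{\rm MO}(\varphi)$. Equality holds if $g:=\sqrt\varphi$ is concave on the interval $\{\varphi>0\}$.*

*Proof.* Let $\Omega:=\begin{pmatrix}1&\mu_s^\top\\ \mu_s&S_s\end{pmatrix}$ and $\tilde x:=(1,x)$, so that $\tilde x^\top\Omega^{-1}\tilde x=1+\|x-\mu_s\|_\Sigma^2$. If $0\le\pi<1/(1+\|x-\mu_s\|^2_\Sigma)$, then $\Omega-\pi\tilde x\tilde x^\top$ is positive definite. It is therefore the moment matrix of a multiple of a Gaussian law. Hence some feasible law has mass $\pi$ at $x$, which proves the inequality.

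For the converse, let $X$ be feasible and put $G:=g(\rho(X))$. This variable is square integrable because $g$ grows at most linearly. We may assume $\mathbb EG>0$. Let $\bar x:=\mathbb E[GX]/\mathbb EG$.

Under the law with density $G/\mathbb EG$, the variable $\rho(X)$ lies in $\{\varphi>0\}$. As $\rho$ is concave and $g$ is concave and non-decreasing there, Jensen's inequality gives

$$g(\rho(\bar x))\ge \mathbb EG^2/\mathbb EG.$$

The constant $1$ and the components of $\Sigma^{-1/2}(X-\mu_s)$ are orthonormal. Bessel's inequality therefore gives

$$\mathbb EG^2\ge(\mathbb EG)^2\left(1+\|\bar x-\mu_s\|_\Sigma^2\right).$$

Together these imply $\varphi(\rho(\bar x))\ge\mathbb EG^2\,(1+\|\bar x-\mu_s\|^2_\Sigma)$, so $\mathbb E\,\varphi(\rho(X))\le B_{\rm MO}(\varphi)$. □

For $\lambda\equiv1$ and an indicator loss, this is the Marshall–Olkin bound.

### 2.2 Profiles with one inflection

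If $g$ is first convex and then concave, the formula survives for a range of offsets.

**Theorem 2.2.** *Let $\varphi$ vanish on $(-\infty,1]$ and let $\hat t>1$. Let $\hat g$ be obtained from $g$ by replacing it with its chord on $[1,\hat t]$. Assume that $\hat g\ge g$ and that $\hat g$ is concave on $[1,\infty)$. Then*

$$\vartheta\le\frac{4\hat t}{(1+\hat t)^2}\quad\Longrightarrow\quad B=B_{\rm MO}(\varphi)=B_{\rm MO}(\hat g^2).$$

*Proof.* Theorem 2.1 gives $B_{\rm MO}(\varphi)\le B\le B_{\rm MO}(\hat g^2)$. It remains to show that points with $1<\rho(x)<\hat t$ are not needed in the last supremum.

Fix $x$ with $\rho(x)=1$ and write $1+\|tx-\mu_s\|_\Sigma^2=at^2-2bt+c$. The Sherman–Morrison formula gives $\vartheta=(c-1)/c$. By Cauchy–Schwarz, $b^2\le a(c-1)=\vartheta ac$. For $1<t\le\hat t$, the derivative of $(t-1)^2/(at^2-2bt+c)$ has the sign of

$$at+c-b(1+t)\ \ge\ \sqrt{ac}\left(2\sqrt t-\sqrt\vartheta\,(1+t)\right)\ \ge\ 0 .$$

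The last step holds because $4t/(1+t)^2$ decreases on $[1,\infty)$. Hence the point $\hat tx$ is at least as good as $tx$, and $\hat g(\hat t)=g(\hat t)$. □

## 3 Lower bounds

We now show that strict convexity of $\sqrt\varphi$ near a single point makes (P) hard. Where $\varphi$ is positive and smooth, $g''$ has the sign of

$$\Psi:=2\varphi\varphi''-(\varphi')^2 .$$

The following comparison motivates the construction. A small variance $\sigma^2$ can be spent on spreading mass around $t$, which gains about $\varphi''\sigma^2/2$. It can also be spent on discarding a little mass so as to shift the rest, which gains about $(\varphi')^2\sigma^2/(4\varphi)$. If $\Psi>0$, spreading is better. We arrange that the full spread is possible only on the vertices of a cube.

Given $t_1$, write $\varphi_k:=\varphi^{(k)}(t_1)$ and $p(u):=\varphi_0+\varphi_1u+\varphi_2u^2/2$. If $\Psi(t_1)>0$, then $\min p=\Psi(t_1)/(2\varphi_2)>0$.

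**Definition 3.1** (Contact)**.** *Let $K\ge2$. A rational $t_1$ with $1/K\le|t_1|\le K$ and a parabola $Q(t)=p(t-t_1)+A(t-t_1)^2$ with $A\le K$ form a $K$-contact if the following hold.*

* **(C1)** *On $|t-t_1|\le1/K$ the profile is $C^3$, and it and its first three derivatives are bounded by $K$. Moreover $\varphi_1\ge1/K$ and $\Psi(t_1)\ge1/K$.*
* **(C2)** *$Q\ge\varphi$ on $\mathbb R$, and $Q(t)-\varphi(t)\ge(t-t_1)^2/K$ for $t\le t_1+1/K$.*
* **(C3)** *$\varphi(-K)\le\frac14\min p$.*

*A base law is a finitely supported law $\nu$ on $\{t: t/t_1>0,\ |t|\le K\}$. It is tight if $Q=\varphi$ on its support. Its offset is $\vartheta(\nu):=(\mathbb E_\nu t)^2/\mathbb E_\nu t^2$.*

These conditions remain true when $K$ is increased, and they force $A\ge1/K$.

### 3.1 A polytope inscribed in a parabola

We use positional weights to enforce integrality through a single quadratic term. This idea is due to Pardalos and Vavasis [12]; see also [10].

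For $w=(w_0,s,y)\in\mathbb R\times\mathbb R^N\times\mathbb R^N$, define the linear forms

$$L_j(s):=\tfrac13s_j+\sum_{i>j}4^{j-i}s_i,\qquad \sigma(s):=\sum_j4^{-j}s_j,$$

$$\tau(w):=w_0+\sigma(s),\qquad h(w):=w_0+2\sigma(s)+\sum_j16^{-j}\left(\tfrac13w_0+2y_j\right).$$

Let

$$\mathcal W:=\{w:\ w_0\le1,\ \ |s_j|\le w_0,\ \ |L_j(s)|\le y_j\le w_0\ \ \forall j\}.$$

For $s\in\{\pm1\}^N$ put $w(s):=(1,s,(|L_j(s)|)_j)$. Let $\mathcal V\subset\mathcal W$ consist of these points and the origin. For sign vectors we have $|L_j(s)|=s_jL_j(s)$.

**Lemma 3.1.** *We have $h=\tau^2$ on $\mathcal V$. On $\mathcal W$ we have $h(w)-\tau(w)^2\ge2^{-O(N)}\operatorname{dist}(w,\mathcal V)$.*

*Proof.* Expanding the square gives $\sigma^2=\sum_j16^{-j}(s_j^2/3+2s_jL_j)$. For $w_0=1$ it follows that

$$h-\tau^2=\sum_j16^{-j}\left[\tfrac13(1-s_j^2)+2\big(y_j-s_jL_j(s)\big)\right].$$

This vanishes at each $w(s)$. On $\mathcal W$ we have $1-s_j^2\ge1-|s_j|$ and $y_j-s_jL_j\ge y_j-|L_j|\ge0$. Rounding $s$ to a nearest sign vector proves the bound for $w_0=1$.

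A general point of $\mathcal W$ is $w=w_0w'$, with $w'\in\mathcal W$ and $w'_0=1$. Then

$$h(w)-\tau(w)^2=w_0\big(h(w')-\tau(w')^2\big)+w_0(1-w_0)\tau(w')^2,$$

and $\tau(w')\ge2/3$. Compare $w$ with $0$ if $w_0\le1/2$, and with the rounding of $w'$ otherwise. □

### 3.2 Embedding the cut polytope

Fix a $K$-contact, a base law $\nu$ and numbers $\eta,\delta\in(0,1)$. We work in dimension $n=2N+2$, with $x=(r,w)$. Define

$$e(x):=\max\Big\{0,\ w_0-\frac r{t_1},\ \max_j\big\{|s_j|-w_0,\ |L_j(s)|-y_j,\ y_j-w_0\big\}\Big\},$$

$$\rho(x):=r-\delta\tau(w)-e(x).\tag{3}$$

Then $\rho$ is a minimum of $5N+2$ linear forms.

For $\Gamma\in\mathcal E_N$, put $\bar y_j:=\frac13+\sum_{i>j}4^{j-i}\Gamma_{ij}$ and $b:=(t_1,1)^\top$. In the blocks $(r,w_0)$, $s$, $y$, let

$$\mu_\Gamma:=\begin{pmatrix}b\\0\\ \bar y\end{pmatrix},\qquad S_\Gamma:=\begin{pmatrix}bb^\top&0&b\bar y^\top\\0&\Gamma&0\\ \bar yb^\top&0&N\mathbb I_N\end{pmatrix}.$$

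Since $\|\bar y\|^2\le N$, we have $S_\Gamma\succeq\mu_\Gamma\mu_\Gamma^\top$. Let $\mu_\nu$ and $S_\nu$ be the moments of $(t,0)\in\mathbb R^n$ for $t\sim\nu$. We prescribe

$$\mu_s:=(1-\eta)\mu_\nu+\eta\mu_\Gamma,\qquad S_s:=(1-\eta)S_\nu+\eta S_\Gamma+\delta^3\mathbb I_n.\tag{4}$$

These moments are affine in $\Gamma$, and $\Sigma\succ0$. From $\vartheta=\sup_a\,(2a^\top\mu_s-a^\top S_sa)$ we obtain

$$\vartheta\le\vartheta(\nu)+\eta.\tag{5}$$

Write $B(\Gamma)$ for the resulting value of (1). Put $\omega:=1+\sum_{i,j}4^{-i-j}\Gamma_{ij}$, and define the affine function

$$\Lambda(\Gamma):=(1-\eta)\,\mathbb E_\nu\varphi+\eta\left(\varphi_0-\varphi_1\delta+\tfrac12\varphi_2\delta^2\omega\right).$$

**Proposition 3.1.** *There is a number $C=(2^NK/\eta)^{O(1)}$ such that, if $\delta\le1/C$ and $\mathbb E_\nu(Q-\varphi)\le\delta^3$, then*

$$B(\Gamma)\ge\Lambda(\Gamma)-C\delta^3\qquad\text{for all }\Gamma\in\mathrm{CUT}_N,$$

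$$B(\Gamma)\le\Lambda(\Gamma)+C\delta^3-\frac{\delta^2}{C}\operatorname{dist}(\Gamma,\mathrm{CUT}_N)^2\qquad\text{for all }\Gamma\in\mathcal E_N.$$

*Proof.* Here and in Appendix A, the constants hidden in $O(\cdot)$ and the reciprocals of the constants $c>0$ are at most $(2^NK/\eta)^{O(1)}$.

*Lower bound.* Let $s$ be a random sign vector with $\mathbb Ess^\top=\Gamma$. We may take its law to be invariant under $s\mapsto-s$. Let $X$ equal $(t_1,w(s))$ with probability $\eta$, and $(t,0)$ with $t\sim\nu$ otherwise. Then $e(X)=0$, and a Taylor expansion of $\varphi(t_1-\delta\tau)$ gives $\mathbb E\varphi(\rho(X))=\Lambda+O(\delta^3)$.

Each $s_jL_j(s)$ is even in $s$ and has mean $\bar y_j$. Hence $\mathbb EX=\mu_s$ and $\mathbb EXX^\top\preceq S_s$. The missing covariance can be supplied by independent centred noise that is non-zero with arbitrarily small probability. As $\varphi\ge0$, this loses arbitrarily little.

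*Upper bound.* Let

$$\kappa:=\min\Big\{\frac{\Psi(t_1)}{16\varphi_0},\frac A2\Big\},\qquad u:=r-t_1,\qquad z:=\delta\tau(w)-\frac{\kappa}{\varphi_1}\delta^2h(w),$$

and consider the quadratic function

$$q(x):=p(u-z)+Au^2-\kappa z^2=Q(r)-(\varphi_1+\varphi_2u)z+\left(\tfrac12\varphi_2-\kappa\right)z^2.\tag{6}$$

Lemma A.1 shows that

$$q(x)-\varphi(\rho(x))\ge c\delta^2\min\{1,\operatorname{dist}(w,\mathcal V)\}-O(\delta^3)\qquad\forall x\in\mathbb R^n.\tag{7}$$

Let $X=(r,w)$ have the moments (4). Then

$$\mathbb E\tau=\eta,\qquad \mathbb Eh=\eta\omega,\qquad \mathbb E\tau^2=\eta\omega+O(\delta^3),\qquad \mathbb E[uz]=0.$$

Substituting in (6), the terms of order $\delta^2$ that contain $\kappa$ cancel, and $\mathbb Eq(X)=\Lambda+O(\delta^3)$. With $\epsilon:=\mathbb E\min\{1,\operatorname{dist}(w,\mathcal V)\}$, we obtain

$$\mathbb E\varphi(\rho(X))\le\Lambda+O(\delta^3)-c\delta^2\epsilon.\tag{8}$$

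Let $w^*=(w_0^*,s^*,y^*)$ be a point of $\mathcal V$ nearest to $w$. Since $\|w-w^*\|\le\|w\|$, Cauchy–Schwarz on the event $\|w-w^*\|>1$ gives $\mathbb E\|w-w^*\|=O(\sqrt\epsilon)$. In particular $\mathbb P(w^*\ne0)=\mathbb Ew_0^*=\eta+O(\sqrt\epsilon)$. Hence, for some $\Gamma'\in\mathrm{CUT}_N$,

$$\eta\Gamma+\delta^3\mathbb I_N=\mathbb Ess^\top\succeq\mathbb E\big[ss^{*\top}+s^*s^\top-s^*s^{*\top}\big]=\eta\Gamma'+O(\sqrt\epsilon).$$

So every eigenvalue of $\Gamma-\Gamma'$ is at least $-O(\sqrt\epsilon+\delta^3)$. Its trace is zero, and therefore $\|\Gamma-\Gamma'\|=O(\sqrt\epsilon+\delta^3)$. Inserting this in (8) completes the proof. □

### 3.3 The size of exact semidefinite representations

A set is a *shadow of size $k$* if it is the projection of a set defined by linear equations and one linear matrix inequality of order $k$. Fix $\rho$. An *exact SDP representation of size $k$ on $\vartheta\le\theta$* is a shadow $\mathcal H$ of size $k$ such that, for all moments with $\vartheta\le\theta$,

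$$\beta<B(\mu,S)\ \Longrightarrow\ (\mu,S,\beta)\in\mathcal H\ \Longrightarrow\ \beta\le B(\mu,S).$$

The reformulations in [17] are minimisation SDPs in which the moments enter the objective linearly. By facial reduction and conic duality, any such program of order $k$ gives a representation of size at most $k+1$.

We use three published facts about the positive semidefinite rank.

1. If a shadow of size $k$ contains a polytope $P$ and lies in a polytope $P'$, then the matrix of slacks of the vertices of $P$ in the inequalities of $P'$ has psd rank at most $k+1$ [3, Section 3].
2. The non-negative matrices of given dimensions and psd rank at most $k$ form a closed set [3, Section 2].
3. The slack matrix of $\mathrm{CUT}_N$ has psd rank $2^{\Omega(N^{2/13})}$ [8].

**Theorem 3.1.** *Suppose that $\varphi$ has a contact with a tight base law $\nu$, and let $\theta>\vartheta(\nu)$. For every large even $n$ there are at most $3n$ rational linear forms on $\mathbb R^n$ for which every exact SDP representation on $\vartheta\le\theta$ has size $2^{\Omega(n^{2/13})}$. The constants do not depend on $\varphi$ or $\theta$.*

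*Proof.* Use (3) and (4) with $\eta\le\theta-\vartheta(\nu)$ and a small rational $\delta$. By (5), $\vartheta\le\theta$ for every $\Gamma\in\mathcal E_N$. Given a representation $\mathcal H$ of size $k$, the set

$$\{\Gamma\in\mathcal E_N:\ (m_1\mu_s,\ m_2S_s,\ \Lambda(\Gamma)-2C\delta^3)\in\mathcal H\}$$

is a shadow of size $k+N$. By Proposition 3.1, it contains $\mathrm{CUT}_N$ and lies within distance $C\sqrt{3\delta}$ of it.

Let $Z$ be the slack matrix of $\mathrm{CUT}_N$ for unit facet normals. By the first fact, $Z+C\sqrt{3\delta}\,\mathbf 1\mathbf 1^\top$ has psd rank at most $k+N+1$. By the second, we may choose $\delta$ so small that this rank is at least that of $Z$. The third fact gives the claim. □

For unrestricted moments, this yields a dichotomy for every generator and loss with a smooth profile.

**Theorem 3.2.** *Let $\varphi$ tend to $0$ at $-\infty$, grow at most quadratically, and be $C^3$ in the interior of $\{\varphi>0\}$. If $\sqrt\varphi$ is concave on $\{\varphi>0\}$, then $B=B_{\rm MO}(\varphi)$ for all data. Otherwise the size bound of Theorem 3.1 holds for representations that are exact at all offsets.*

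*Proof.* The first case is Theorem 2.1. In the second, $\Psi(t_1)>0$ at some rational $t_1\ne0$. Then $\varphi_2>0$, and monotonicity forces $\varphi_1>0$.

The ratio $(\varphi(t)-p(t-t_1))/(t-t_1)^2$ is bounded above. Large $A$ and $K$ therefore give a contact. Apply Theorem 3.1 with the point mass at $t_1$ and $\theta=2$. □

## 4 Unimodal and monotone distributions

Let $T=\mathrm{Beta}(\alpha,\gamma)$, whose density on $[0,1]$ is proportional to $\lambda^{\alpha-1}(1-\lambda)^{\gamma-1}$. It generates the $(\alpha,\gamma)$-unimodal distributions of [1]. By [17, Theorems 3.1 and 3.2], $\gamma=1$ gives the $\alpha$-unimodal class $\mathcal U_\alpha$, and $\alpha=n$ gives the $\gamma$-monotone class $\mathcal M_\gamma$ on $\mathbb R^n$.

The input consists of rational $a_i$, $\mu$ and $S$. By *polynomial time* we mean that $B$ is computed within $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$. NP-hardness refers to deciding whether $B\ge\beta$ for a rational $\beta$. Both corollaries are proved in Appendix B.

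**Corollary 4.1** (Fixed generator)**.** *Fix a rational $\alpha>0$, an integer $\gamma\ge1$ and one of the losses (a)–(c). Let $\theta^\star$ be as in Table 1.*

1. *On $\vartheta\le\theta^\star$ we have $B=B_{\rm MO}(\varphi)$. The bound is computable in polynomial time and has an exact SDP representation of size $n+|\mathcal I|+O(1)$.*
2. *For every $\theta\in(\theta^\star,1]$, the problem restricted to $\vartheta\le\theta$ is NP-hard, and the size bound of Theorem 3.1 holds.*

For monotone distributions the generator changes with the dimension, so the constants must be controlled uniformly in $n$.

**Corollary 4.2** ($\gamma$-Monotone inequalities)**.** *Fix $\gamma$ and one of the losses (a)–(c). Let $\mathcal P_s=\mathcal M_\gamma$, and let $\theta_n^\star$ be the entry of Table 1 for $\alpha=n$.*

1. *On $\vartheta\le\theta^\star_n$ we have $B=B_{\rm MO}(\varphi)$, and the bound is computable in polynomial time. This covers all instances of (a) with $\gamma\le2$ and of (b) with $\gamma=1$.*
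2. *In the remaining cases, namely (a) with $\gamma\ge3$, (b) with $\gamma\ge2$ and (c) with any $\gamma$, the problem with unrestricted offset is NP-hard. The size bound of Theorem 3.1 holds on $\vartheta\le\theta_n$ for any choice of $\theta_n>\theta_n^\star$.*

The hardness concerns exact or high-precision evaluation. For the probabilities (a) and (c), one may round $\varphi$ down to multiples of $\varepsilon$. The level sets are polyhedra, and the standard SDP with one moment block per level gives accuracy $\varepsilon$ with $O(1/\varepsilon)$ blocks. Unless P = NP, the dependence on $1/\varepsilon$ cannot be made polylogarithmic in the hard cases above.

## 5 Examples

### 5.1 Simultaneous large losses

If the mean equals the mode, then $\vartheta=0$ and the formula is exact for every $\gamma$. For (a) and (b) it reads

$$B=\sup_{t\ge1}\frac{\varphi(t)}{1+m_2d^2t^2},\qquad d^2:=\min\{x^\top S^{-1}x:\rho(x)\ge1\}.$$

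Consider two uncorrelated standardised losses with mode zero, and the event that both are at least $3$. Here $d^2=18$, and the Marshall–Olkin bound is $1/19\approx5.26\%$.

For $\mathcal U_2$ we have $\varphi(t)=1-t^{-2}$ and $m_2=1/2$. The sharp bound is $(\sqrt{10}-3)^2\approx2.63\%$. For $\mathcal M_2$ we have $\varphi(t)=1-3t^{-2}+2t^{-3}$ and $m_2=3/10$. The sharp bound is about $2.26\%$.

### 5.2 A threshold in closed form

For $T=\mathrm{Beta}(1,\gamma)$ and joint exceedance, $\varphi(t)=(1-1/t)^\gamma$ on $t\ge1$. For $\gamma\ge3$ this gives $\hat t=\gamma/2$, and so

$$\theta^\star=\frac{8\gamma}{(\gamma+2)^2}.$$

With $\gamma=3$, for instance, the problem is polynomial up to offset $24/25$ and NP-hard under any larger cap on the offset.

## 6 Conclusion

For losses built from a minimum of linear forms, the tractability of a Choquet star simplex depends on the square root of the transformed loss. Concavity of this square root gives an exact Marshall–Olkin formula. For the smooth profiles of Theorem 3.2, any failure of concavity rules out exact SDPs of polynomial size. For fixed beta generators and the three losses considered, the transition in both running time and SDP size occurs at the offsets of Table 1.

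## A A quadratic majorant

**Lemma A.1.** *Inequality (7) holds for all $\delta\le c$.*

*Proof.* We have $p(v)\ge\Psi(t_1)v^2/(4\varphi_0)$ and $z^2\le2(u-z)^2+2u^2$. The choice of $\kappa$ therefore gives $q\ge\frac12\min p$ and $\kappa\le\varphi_2/2$. If $\rho(x)\le-K$, then (7) follows from (C3). Assume from now on that $\rho(x)>-K$.

Write $e=e(x)$ and $\Delta:=r-\rho(x)=\delta\tau(w)+e$. The definition of $e$ implies

$$\|w\|_\infty\le w_0+2e\le|r/t_1|+3e,\qquad \tau(w)\ge\tfrac23w_0-\tfrac13e.$$

For $\delta\le3/10$ it follows that

$$\Delta\ge\tfrac12\left(\delta\|w\|_\infty+e\right).\tag{9}$$

Since $0\le\Delta<r+K$, we have $r>-K$. Moreover $e$ and $\|w\|$ are $O(1+|r|)$, and $z=O(\delta(1+|r|))$. We also record that

$$\Delta-z=e+\frac\kappa{\varphi_1}\delta^2h(w).\tag{10}$$

*Case 1: $u\ge1/K$.* Let $\bar A:=A+\varphi_2/2$ and $\Delta_0:=Au/\bar A$. For $0\le v\le\Delta_0$, condition (C2) gives

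$$\varphi(r-v)\le Q(r-v)\le Q(r)-(\varphi_1+\varphi_2u)v-Auv.\tag{11}$$

Suppose first that $\Delta\le\Delta_0$. By (9) and (10), $\Delta-z\ge-O(\delta\Delta)$. Then (6) and (11) yield

$$q-\varphi(\rho)\ge(\varphi_1+\varphi_2u)(\Delta-z)+Au\Delta\ge(A-O(\delta))u\Delta\ge c\delta\|w\|.$$

This suffices because $0\in\mathcal V$.

If $\Delta>\Delta_0$, monotonicity and (11) give $\varphi(\rho)\le Q(r)-Au\Delta_0$. As $q\ge Q(r)-O(\delta u^2)$, the difference $q-\varphi(\rho)$ is at least $c$.

*Case 2: $u<1/K$.* Now $r$ and $w$ are $O(1)$ and $z=O(\delta)$. By (C2),

$$q-\varphi(\rho)\ge u^2/K+\big[\varphi(r)-\varphi(r-\Delta)\big]-O(\delta).$$

Take a sufficiently small $\varepsilon=K^{-O(1)}$, so that in particular $\varphi'\ge\varphi_1/2$ on $|t-t_1|\le2\varepsilon$. If $|u|>\varepsilon$, the first term is at least $\varepsilon^2/K$. If $|u|\le\varepsilon<\Delta$, the bracket is at least $\varepsilon\varphi_1/2$. In both cases (7) holds for small $\delta$.

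It remains to treat $|u|\le\varepsilon$ and $\Delta\le\varepsilon$. Then $e\le2\varepsilon$ by (9), and Taylor's theorem gives

$$\varphi(\rho)\le p(u-\Delta)+2K(|u|^3+e^3)+O(\delta^3).$$

Also $p(u-z)-p(u-\Delta)=(\Delta-z)\,p'\big(u-\frac{z+\Delta}2\big)$. The last factor is at least $3\varphi_1/4$ and equals $\varphi_1+O(|u|+e+\delta)$. We use (10) and $z^2=\delta^2\tau^2+O(\delta^3)$, and absorb the cubic terms by the choice of $\varepsilon$. This gives

$$q-\varphi(\rho)\ge\tfrac A2u^2+\tfrac{\varphi_1}2e+\kappa\delta^2\big(h(w)-\tau(w)^2\big)-O\big(\delta^2(|u|+e)\big)-O(\delta^3).$$

The point $w$ violates the inequalities of $\mathcal W$ by at most $e+|u/t_1|$. The point $(\frac12,0,\frac14\mathbf 1)$ satisfies each of them with slack at least $1/4$. Moving towards it shows that $w$ is within $O(|u|+e)$ of $\mathcal W$. Lemma 3.1 now gives

$$h(w)-\tau(w)^2\ge c\operatorname{dist}(w,\mathcal V)-O(|u|+e).$$

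Finally, $O(\delta^2e)\le\varphi_1e/2$ and $O(\delta^2|u|)\le Au^2/2+O(\delta^4)$. This proves (7). □

## B Proofs

### B.1 The shape of the profiles

For (a) and (b), $\varphi$ vanishes on $(-\infty,1]$ and is positive and smooth on $(1,\infty)$. We use the identity $\Psi'=2\varphi\varphi'''$.

*Loss (a).* On $t>1$ we have $\varphi'(t)\propto t^{-\alpha-\gamma}(t-1)^{\gamma-1}$. For $\gamma=1$, $\varphi$ is concave there, and so is $g$.

For $\gamma\ge2$, $\Psi$ tends to zero both at $1$ and at $\infty$. The sign of $\varphi'''$ is that of a quadratic with leading coefficient $(\alpha+1)(\alpha+2)$ and value $(\gamma-1)(\gamma-2)$ at $t=1$. If $\gamma=2$, its sign pattern on $(1,\infty)$ must be $(-,+)$, so $\Psi<0$. If $\gamma\ge3$, the pattern must be $(+,-,+)$, so $\Psi$ is first positive and then negative.

*Loss (b).* Here $\varphi''(t)\propto t^{-\alpha-\gamma-1}(t-1)^{\gamma-1}$, so $\varphi'''$ has the sign of $\alpha+\gamma+1-(\alpha+2)t$. Also $\Psi$ tends to $0$ at $1$ and to $-m_1^2$ at $\infty$. Hence $\Psi<0$ for $\gamma=1$. For $\gamma\ge2$, $\Psi$ is first positive and then negative.

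*The point $\hat t$.* Suppose $\Psi$ changes sign as above. The function $(t-1)g'-g$ starts at zero and has derivative $(t-1)g''$, so it first rises and then falls. It becomes negative because $g(t)/(t-1)\to0$. Its unique zero $\hat t>1$ is thus the unique maximiser of $g(t)/(t-1)$, and it lies where $g$ is concave. The hypotheses of Theorem 2.2 follow.

*Loss (c).* We have $\varphi=1$ on $[-1,\infty)$. For $t\le-1$, $\varphi(t)=T([0,1/|t|])$ is a finite sum of powers of $|t|$, whose leading term is a positive multiple of $|t|^{-\alpha}$. Hence $\Psi>0$ near $-\infty$.

All three profiles are Lipschitz.

### B.2 Part 1 of Corollaries 4.1 and 4.2

For (c), $\vartheta=0$ means $\mu=0$. Taking $x=0$ in (2) gives $B=B_{\rm MO}(\varphi)=1$.

For (a) and (b), the formula follows from B.1 and Theorems 2.1 and 2.2. Put $\hat g:=g$ in the concave cases. Homogenising (2) gives the convex program

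$$\sqrt B=\max\left\{v_0\,\hat g\big(\rho(v)/v_0\big):\ \rho(v)\ge v_0\ge0,\ \ \tilde v^\top\Omega^{-1}\tilde v\le1\right\},\qquad \tilde v=(v_0,v),\tag{12}$$

where the objective is zero at $v_0=0$.

If $\rho\le0$ everywhere, then $B=0$. Otherwise linear programming finds $x$ with $\rho(x)\ge2$. A small multiple of $(1,x)$ is then the centre of a feasible ball of radius $2^{-\mathrm{poly}}$. The feasible set is bounded, and the objective is concave and Hölder continuous. It can be evaluated in time polynomial in the number of digits, also for $\alpha=n$, with $\hat t$ found by bisection. The ellipsoid method [4] therefore solves (12) in polynomial time.

Now fix $\alpha$ and $\gamma$. The set $\{(t,\beta):t\ge1,\ \beta\le\hat g(t)\}$ is convex and semialgebraic, and every such subset of the plane is a shadow [15]. So is the cone $\mathcal G$ generated by the corresponding points $(1,t,\beta)$. Let $\mathcal H$ consist of those $(\mu,S,\beta)$ for which there are $\beta'\ge\beta$, $t$ and $\tilde v$ with

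$$\begin{pmatrix}\Omega&\tilde v\\ \tilde v^\top&\beta'\end{pmatrix}\succeq0,\qquad a_i^\top v\ge t\quad\forall i\in\mathcal I,\qquad(v_0,t,\beta')\in\mathcal G.$$

For $\beta'>0$, such a $t$ exists exactly when $\tilde v/\sqrt{\beta'}$ is feasible in (12) with value at least $\sqrt{\beta'}$. The choice $\beta'=0$ is always feasible. Hence $\mathcal H$ is an exact representation of size $n+|\mathcal I|+O(1)$. □

### B.3 Contacts just above the threshold

Let $\theta\in(\theta^\star,1]$. We construct a contact and a tight base law with $\vartheta(\nu)<\theta$. By Theorem 3.1, this proves the size bounds in both corollaries.

For rational $t_1$ with $\Psi(t_1)>0$, let

$$D(t):=\frac{\varphi(t)-\varphi_0-\varphi_1(t-t_1)}{(t-t_1)^2},$$

extended continuously to $t_1$. This function is positive at $t_1$ and tends to zero at $\pm\infty$. Let $\bar A$ be its maximum and $t_2$ its smallest maximiser. Put

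$$Q(t):=\varphi_0+\varphi_1(t-t_1)+\bar A(t-t_1)^2.$$

Then $Q-\varphi=(\bar A-D)(t-t_1)^2$ is non-negative and vanishes at $t_1$ and $t_2$. This is a contact for large $K$, provided that $D\le\bar A/2$ on a half-line $(-\infty,t']$ with $t'>t_1$.

*Losses (a) and (b).* In the cases with $\theta^\star<1$, the function $\varphi''$ is uniformly continuous on $\mathbb R$. Since

$$D(t)=\int_0^1(1-v)\,\varphi''\big(t_1+v(t-t_1)\big)\,\mathrm dv,$$

the function $D$ converges uniformly to $\varphi(t)/(t-1)^2$ as $t_1\downarrow1$. The limit is continuous, vanishes on $(-\infty,1]$ and has the unique maximiser $\hat t$. So the proviso holds for $t_1$ close to $1$, and $t_2\to\hat t$.

The law with masses $\hat t/(1+\hat t)$ at $1$ and $1/(1+\hat t)$ at $\hat t$ has offset $4\hat t/(1+\hat t)^2=\theta^\star$. Nearby rational masses on $\{t_1,t_2\}$ therefore give $\vartheta(\nu)<\theta$.

*Loss (c).* Let $t_1\to-\infty$. On $t\le t_1/2$ we have $\varphi''=O(|t_1|^{-\alpha-2})$, so $t_1^2D\to0$ uniformly there. Uniformly on $t\ge t_1/2$,

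$$t_1^2D(t)=\frac{\varphi(t)}{(1+t/|t_1|)^2}+o(1).$$

Hence $t_1^2\bar A\to1$ and $t_2/t_1\to0$, and the proviso holds. Moreover $t_2\le-1$, because $Q$ increases to the right of $t_1$ while $\varphi$ is constant on $[-1,\infty)$.

Put a fixed rational mass $\pi\in(0,\theta)$ at $t_1$ and the rest at $t_2$. Then $\vartheta(\nu)\to\pi<\theta$. □

### B.4 NP-hardness

Deciding whether a rational matrix $\Gamma$ lies in $\mathrm{CUT}_N$ is NP-complete. Pitowsky [13] proves this for the affinely isomorphic correlation polytope. Membership in $\mathcal E_N$ can be tested in polynomial time, so we may assume $\Gamma\in\mathcal E_N$.

The facets of $\mathrm{CUT}_N$ have integer descriptions of length polynomial in $N$. Hence either $\Gamma\in\mathrm{CUT}_N$, or its distance from $\mathrm{CUT}_N$ is at least a known number $d_0=2^{-\mathrm{poly}}\le1$.

Take the constant $C$ of Proposition 3.1 to be an integer, and let $\delta:=d_0^2/(5C^2)$. Then

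$$B(\Gamma)\ge\Lambda-C\delta^3\ \text{ if }\Gamma\in\mathrm{CUT}_N,\qquad B(\Gamma)\le\Lambda-4C\delta^3\ \text{ otherwise}.$$

Any rational $\beta$ within $C\delta^3$ of $\Lambda-2C\delta^3$ separates the two cases. It remains to check that the instance is rational and can be written down in polynomial time. The moments $m_1$ and $m_2$ are rational.

*Corollary 4.1.* Use the contact of B.3 and a rational $\eta<\theta-\vartheta(\nu)$. These do not depend on the input. The profile is semialgebraic over $\mathbb Q$, so $t_2$ is a fixed algebraic number. Replace it by a rational approximation of polynomial length, close enough that $\mathbb E_\nu(Q-\varphi)\le\delta^3$ and $\vartheta(\nu)+\eta\le\theta$. The data (3) and (4) are then rational, and $\Lambda$ can be approximated in polynomial time. By (5), $\vartheta\le\theta$.

*Corollary 4.2.* Here $\alpha=n=2N+2$. On $t\ge1$ for (a) and (b), and on $t\le-1$ for (c), the profile is a Laurent polynomial. Its degree and the lengths of its rational coefficients are polynomial in $n$.

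By B.1 and Cauchy's root bounds, there is a polynomial $P$ such that $\Psi(t_1)>0$ at $t_1=1+2^{-P(n)}$ for (a) and (b), and at $t_1=-2^{P(n)}$ for (c). The numbers $\varphi_1$ and $\Psi(t_1)$ are positive rationals of polynomial length, so (C1) holds with $K=2^{\mathrm{poly}(n)}$.

The Lipschitz constant of $\varphi$ is at most $2^{\mathrm{poly}(n)}$, so (C2) holds with $A=2^{\mathrm{poly}(n)}$ after enlarging $K$. Condition (C3) is immediate for (a) and (b). For (c) it follows from $\varphi(t)\le2^{\mathrm{poly}(n)}|t|^{-n}$ on $t\le-1$.

Take $\nu$ to be the point mass at $t_1$, and $\eta=1/2$. Then $\log C$ is polynomial in $n$, and the reduction runs in polynomial time. □
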